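# Stein's Rule When the Data Cannot Be Pooled—A Triangle Criterion

Claude

*Autonomous unpublished manuscript*

Each of $k$ normal means is to be estimated from its own observation and a prescribed subset of the others. For independent observations with known variances and summed squared error loss, such a rule can dominate the MLE if and only if some three of the estimates may each use all three of the corresponding observations. We derive this from a necessary and sufficient condition valid in every normal linear model with known covariances. For independent observations of unit variance we also find the worst-case fraction of the linear Bayes savings that must be lost. The answer is exact for square moving windows on a torus of compatible size, and for sequential estimation when the first three observations arrive together. It is found to within a factor $\log^3k$ for dense random graphs. The last section extends the criterion to independent non-normal problems with quadratic loss and mutually absolutely continuous distributions.

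## 1. LOCAL RULES AND THE TRIANGLE CRITERION

Efron and Morris [8] credit the James–Stein estimator with two virtues. It dominates the MLE, and against a normal prior of unknown variance it gives up only the fraction $2/k$ of what the Bayes rule would save. Both are obtained by letting every estimate depend on every observation. In practice an estimate is often confined to the observations that are available or thought relevant: a window of pixels [15], adjoining districts [17], neighboring wavelet coefficients [3], or the past. We show that the two virtues then separate. The Bayesian one depends only on how many observations each estimate uses. Domination depends on who sees whom, and we determine exactly when it is possible.

Let
$$x_i\mid\theta_i\sim N(\theta_i,1)\ \text{ independently},\quad i=1,\dots,k,\qquad R(\theta,\delta)=\frac1kE_\theta\|\delta-\theta\|^2. \tag{1.1}$$
Unit $i$ has a *view* $V_i\subset\{1,\dots,k\}$, which contains $i$ and has $n_i$ members. Seeing need not be mutual. A rule is *local* if each $\delta_i$ depends only on the $x_j$ with $j\in V_i$. A *clique* is a set $Q$ such that $Q\subset V_i$ for every $i\in Q$, and a *triangle* is a clique with three members.

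*Theorem 1:* Some local rule dominates the MLE $\delta^0=x$ if and only if there is a triangle.

Thus nothing can be done on a square grid with the four nearest neighbors. Nothing can be done with two groups in which each unit sees only itself and the opposite group, however large the groups are.

Two extreme cases of Theorem 1 are known. With unrestricted views it is Stein's theorem [21, 13]. With $V_i=\{1,\dots,i\}$ it is Gutmann's result [10] that nonanticipative rules show no Stein effect. These are the closest results that we know. Restricted views are the subject of team decision theory [19], where the prior is given. Recent work on spatial shrinkage, such as [1], compares candidate rules by their estimated risks.

We also want to know how much can be saved. Under the prior $\theta_i\sim N(0,A)$, independently, the Bayes risk is $1-B$ with $B=1/(1+A)$. Writing $R(B,\delta)$ for the average risk of $\delta$, the relative savings loss of [8] is
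$$\mathrm{RSL}(B,\delta)=[R(B,\delta)-(1-B)]/B. \tag{1.2}$$
Let $\rho_0$ be the infimum of $\sup_B\mathrm{RSL}(B,\delta)$ over local rules. To dispense with the normal prior, put $B_\theta=k/(k+\|\theta\|^2)$. The best constant multiple of $x$ has risk $1-B_\theta$ at $\theta$. Define
$$\rho(\delta)=\sup_\theta\frac{R(\theta,\delta)-(1-B_\theta)}{B_\theta},\qquad \rho^*=\inf_{\delta\text{ local}}\rho(\delta). \tag{1.3}$$
A rule with $\rho(\delta)<1$ dominates the MLE. By Jensen's inequality it also saves at least $(1-\rho(\delta))B$ under every prior with $E\|\theta\|^2=kA$. So $\rho^*$ measures both virtues, in the "wide sense" of [8, Section 9].

*Lemma 1:* If every $n_i\ge3$, then $\rho^*\ge\rho_0=k^{-1}\sum_i2/n_i$.

*Proof:* The inequality follows from the preceding remark and $\rho(\delta^0)=1$. Under the normal prior, unit $i$ faces one coordinate of a symmetric $n_i$-dimensional problem. The James–Stein rule on $V_i$ gives it relative savings loss $2/n_i$ [8, Theorem 1]. The least possible average of this loss against the density $(1-a)B^{-a}$ on $(0,1]$ tends to $2/n_i$ as $a\uparrow1$ [8, proof of Theorem 2]. These densities do not depend on $n_i$, so we may sum over $i$. ∎

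Sections 3–5 give the following comparison. In every row the average unit sees about half of the data.

| Besides itself, a unit sees | $\rho_0$ | $\rho^*$ |
|---|---|---|
| its own half | $4/k$ | $\sim8/k$ |
| the past, the first three units being pooled | $\sim2\log k/k$ | $\sim2\log k/k$ |
| its neighbors in a random graph of density $1/2$ | $\sim4/k$ | $k^{-1/2+o(1)}$ |
| the opposite half | $\sim4/k$ | $1$ |

## 2. THE GENERAL NORMAL LINEAR MODEL

The criterion has a form that allows correlated errors, regression, overlapping targets, and units that see only linear summaries of the data. In this section $\theta\in\mathbb R^N$, and unit $i$ observes
$$y_i\sim N(X_i\theta,\Sigma_i), \tag{2.1}$$
with $X_i$ and the nonsingular $\Sigma_i$ known. The joint distribution of the $y_i$ does not affect the risk and is arbitrary. Unit $i$ must estimate a function $\lambda_i'\theta$ that is estimable from $y_i$. The loss is $\sum_i(\delta_i-\lambda_i'\theta)^2$, and a rule is local if $\delta_i=\delta_i(y_i)$. Positive weights in the loss can be absorbed into the $\lambda_i$.

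Let $K_i$ be the null space of $X_i$, the set of directions to which unit $i$ is blind. Estimability means that
$$\lambda_i=X_i'\Sigma_i^{-1}X_i\,d_i \tag{2.2}$$
for a vector $d_i$, which is unique modulo $K_i$. The Gauss–Markov estimate of unit $i$ is $\delta_i^0=d_i'X_i'\Sigma_i^{-1}y_i$.

*Theorem 2:* Some local rule dominates $\delta^0$ if and only if there are three units $i,j,l$ such that
$$d_i,\ d_j,\ d_l\ \text{ are linearly independent modulo }K_i+K_j+K_l. \tag{2.3}$$
In that case these three units alone can reduce the risk at every $\theta$.

We start from the information inequality, as did Hodges and Lehmann [11] and Stein [21]. Suppose that $\delta_i=\delta_i^0+g_i(y_i)$ has finite risk everywhere. Its bias $b_i(\theta)=E_\theta g_i$ is smooth and invariant under translation by $K_i$. The error $\delta_i^0-\lambda_i'\theta$ is the derivative of the log likelihood of $y_i$ in the direction $d_i$. Writing $\partial_i$ for this directional derivative, the increase in the mean squared error of unit $i$ is therefore
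$$2\partial_ib_i+E_\theta g_i^2\ \ge\ 2\partial_ib_i+b_i^2. \tag{2.4}$$

*Lemma 2:* Let $K_1,\dots,K_k$ be subspaces and $d_1,\dots,d_k$ vectors, with no three indices satisfying (2.3). Suppose that each $b_i$ is smooth and $K_i$-invariant, and that
$$\sum_i(2\partial_ib_i+b_i^2)\le0\quad\text{on }\mathbb R^N. \tag{2.5}$$
Then every $b_i$ vanishes identically.

*Proof:* Call such a vector $b=(b_1,\dots,b_k)$ a solution. By convexity, an average of translates of a solution over a bounded set is again a solution. Multiply (2.5) by $f^2$, with $f$ smooth and compactly supported, and integrate by parts. This gives $\sum\int b_i^2f^2\le4\sum\int b_if\,\partial_if$, and so by Schwarz's inequality
$$\sum_i\int b_i^2f^2\le16\sum_i\int(\partial_if)^2. \tag{2.6}$$
In particular the integral of $\|b\|^2$ over a unit ball is bounded independently of its center. Convolution with a smooth compactly supported density thus gives a *bounded solution*, meaning one for which $b$ and each of its derivatives are bounded. If $b\ne0$, a sufficiently concentrated density gives a nonzero result.

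Suppose that a nonzero solution exists. Choose a subspace $K$ of largest dimension for which there is a nonzero bounded solution $b$ with all components $K$-invariant. We claim that
$$b_i\not\equiv0\quad\text{implies}\quad K_i\subset K. \tag{2.7}$$
Fix such an $i$, and average $b$ over the translations in the ball of radius $r$ of the subspace $K+K_i$. By the Arzelà–Ascoli theorem these averages converge along a sequence $r\to\infty$, locally uniformly with all derivatives, to a bounded solution. A fixed translation in $K+K_i$ changes the average by $O(1/r)$, so every component of the limit is $(K+K_i)$-invariant. The $i$th component already had this invariance, and the averaging has not changed it. Hence the limit is nonzero. Maximality of $K$ gives (2.7).

If the vectors $d_i$ with $b_i\not\equiv0$ spanned three dimensions modulo $K$, then three of them would satisfy (2.3), by (2.7). So they all lie in $D+K$ for a subspace $D$ of dimension at most two. Since $b$ is $K$-invariant, we may change each of them by an element of $K$ and assume that it lies in $D$.

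If $D=\{0\}$, then (2.5) gives $b=0$. Otherwise the derivation of (2.6) applies on each line or plane $\theta_0+D$. There take $f(\theta_0+v)=\chi(\log\|v\|/\log n)$, where $\chi$ is smooth, equal to 1 on $(-\infty,1]$, and equal to 0 on $[2,\infty)$. As $n\to\infty$, the right side of (2.6) is $O(1/\log n)$, while $f=1$ on the ball of radius $n$. Thus $b=0$ on every $\theta_0+D$, a contradiction. ∎

The last step is the familiar recurrence of the plane; see Brown [2]. The averaging is that of the Hunt–Stein theorem. What makes it decide admissibility here is that averaging over the blind directions of a unit cannot erase that unit's bias.

*Proof of Theorem 2:* Suppose that no triple satisfies (2.3), and that a local rule is nowhere worse than $\delta^0$. Its biases satisfy (2.5), so they vanish. The left side of (2.4) then gives $\sum E_\theta g_i^2\le0$, and the rule equals $\delta^0$ almost everywhere.

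Conversely, let units $1,2,3$ satisfy (2.3). There are vectors $m_1,m_2,m_3$, orthogonal to $K_1+K_2+K_3$, such that $(m_a'd_i)$ is the $3\times3$ identity matrix. Each of the three units has an unbiased linear estimate of $\mu=(m_1'\theta,m_2'\theta,m_3'\theta)$. By adding independent normal noise, unit $i$ obtains $z_i\sim N(\mu,\sigma^2I)$, with the same large $\sigma^2$ for all three.

Put $\gamma(z)=-z/\|z\|^2$ and $g_i=\gamma_i(z_i)$ for $i\le3$, and leave the other estimates unchanged. On functions of $\mu$ we have $\partial_i=\partial/\partial\mu_i$. By (2.4), the total change in risk is
$$E\{2\operatorname{div}\gamma(z)+\|\gamma(z)\|^2\}=-E\|z\|^{-2}<0,\qquad z\sim N(\mu,\sigma^2I).$$
Replacing $g_i$ by $E(g_i\mid y_i)$ removes the randomization without increasing the risk. ∎

*Corollary 1:* Let $x\sim N(\theta,\Sigma)$ in $\mathbb R^k$, with $\Sigma$ known and nonsingular, and let unit $i$ estimate $\theta_i$ from the coordinates in $V_i$. A local rule dominating $x$ exists if and only if, for some $i,j,l$, the submatrix of $\Sigma$ with rows $i,j,l$ and columns $V_i\cap V_j\cap V_l$ has rank three.

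*Proof:* We may take $d_i$ to be the $i$th column of $\Sigma$. The space $K_i+K_j+K_l$ consists of the vectors that vanish on $V_i\cap V_j\cap V_l$. ∎

For diagonal $\Sigma$ the condition says that $\{i,j,l\}$ is a triangle. This proves Theorem 1, with unequal variances allowed.

Correlation can reverse the nonanticipative result. Let $V_t=\{1,\dots,t\}$, and let the errors be stationary. If they form an autoregression of order at most two, every forecast from time $i$ is a combination of two errors. The rank is then at most two, and $x$ cannot be dominated. If they form a moving average of order exactly two, rows $3,4,5$ and columns $1,2,3$ give a nonsingular triangular matrix. Then $x$ is dominated by a nonanticipative rule as soon as $k\ge5$.

Rules that shrink toward a local average need one more observation.

*Corollary 2:* Under (1.1), the MLE is dominated by a local rule satisfying $\delta(x+t\mathbf 1)=\delta(x)+t\mathbf 1$ for all $t$ if and only if the members of some triangle all see a common fourth unit.

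*Proof:* For such a rule $b_i$ is invariant under $K_i+\mathbb R\mathbf 1$. By Lemma 2, domination requires three coordinate vectors $e_i,e_j,e_l$ that are independent modulo the vectors constant on $V_i\cap V_j\cap V_l$. This set must then contain $i,j,l$ and another index $h$. Conversely, use the construction of Theorem 2 with $\mu=(\theta_i-\theta_h,\theta_j-\theta_h,\theta_l-\theta_h)$. ∎

## 3. MOVING WINDOWS AND TRUNCATED LOCAL RULES

In Sections 3–5 we return to (1.1), and $\partial_i$ is differentiation in the $i$th coordinate. Write $S(Q)=\sum_{j\in Q}x_j^2$ and $S=\|x\|^2$. For $\delta=x+g$, Stein's identity [22] is
$$R(\theta,\delta)=1-\frac1kE_\theta\sum_iU_i,\qquad U_i=-2\partial_ig_i-g_i^2. \tag{3.1}$$
It holds if $g_i$ is absolutely continuous in $x_i$ and both $g_i^2$ and $\partial_ig_i$ are integrable. For every rule constructed below, these are bounded in absolute value by a multiple of $\sum_{|Q|=3}1/S(Q)$, which is integrable. Notice that $U_i$ is concave in $g_i$.

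*Lemma 3:* (a) If $\sum U_i\ge H/S$ almost everywhere, with $H\ge0$, then $\rho(\delta)\le1-H/k^2$.

(b) If $\rho(\delta)\le1$, the biases satisfy
$$\sum_i(2\partial_ib_i+b_i^2)\le-\frac{k^2(1-\rho(\delta))}{k+\|\theta\|^2}. \tag{3.2}$$

(c) Let $\omega\ge3$, $a\ge0$ and $s>0$. If $a\int f^2/(s+\|\eta\|^2)\,d\eta\le4\int\|\nabla f\|^2d\eta$ for all smooth compactly supported $f$ on $\mathbb R^\omega$, then $a\le(\omega-2)^2$.

*Proof:* Part (a) follows from $E_\theta(1/S)\ge1/(k+\|\theta\|^2)$, and (b) from (2.4). Part (c) is the sharpness of Hardy's inequality. Dilating $f$ allows us to put $s=0$. For $f=\|\eta\|^{1-\omega/2}u(\log\|\eta\|)$ the inequality becomes $a\le(\omega-2)^2+4\int u'^2/\int u^2$, and the last ratio can be made arbitrarily small. ∎

We will integrate (3.2) by means of
$$\int(2\partial b+b^2)f^2=\int(b^2f^2-4bf\,\partial f)\ge-4\int(\partial f)^2. \tag{3.3}$$

An *$\omega$-cover* is a family of cliques $Q$, each of size $\omega\ge3$, with positive weights such that $\sum_{Q\ni i}w_Q=1$ for every $i$. Given one, unit $i$ has two estimates of $B$:
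$$\bar B_i=\sum_{Q\ni i}w_Q\frac{\omega-2}{S(Q)},\qquad \hat B_i^1=\frac{n_i-2}{S(V_i)}. \tag{3.4}$$
The first averages block rules, as in cycle spinning [6]. The second attains $\rho_0$. Borrowing the idea of truncation from [8, Section 4], we use the first to restrain the second. For $0\le a\le1\le t$ let
$$\delta_i=(1-\hat B_i)x_i,\qquad \hat B_i=\operatorname{median}\{a\bar B_i,\ \hat B_i^1,\ t\bar B_i\}. \tag{3.5}$$

*Lemma 4:* The rule (3.5) satisfies
$$\sum_iU_i\ge(\omega-2)[2a\omega-t^2(\omega+2)]\,T,\qquad T=\sum_Q\frac{w_Q}{S(Q)}\ge\frac{k^2}{\omega^2S}.$$

*Proof:* Put $q_i=x_i^2\sum_{Q\ni i}w_Q/S(Q)^2$. Then $x_i^2\bar B_i^2\le(\omega-2)^2q_i$ and $-x_i\partial_i\bar B_i=2(\omega-2)q_i$. Since $n_i\ge\omega$, wherever $\hat B_i^1\le t\bar B_i$ we have
$$-x_i\partial_i\hat B_i^1=\frac{2x_i^2(\hat B_i^1)^2}{n_i-2}\le2t^2(\omega-2)q_i.$$
So, whichever term is the median,
$$U_i=2\hat B_i+2x_i\partial_i\hat B_i-x_i^2\hat B_i^2\ge2a\bar B_i-t^2(\omega-2)(\omega+2)q_i.$$
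Now use $\sum\bar B_i=\omega(\omega-2)T$ and $\sum q_i=T$. The bound on $T$ is Schwarz's inequality, since $\sum w_Q=k/\omega$ and $\sum w_QS(Q)=S$. ∎

*Theorem 3:* Suppose that there is an $\omega$-cover, and that the units can be given $\omega$ colors so that none sees another of its own color. Then
$$\rho^*=1-(1-2/\omega)^2, \tag{3.6}$$
and this value is attained by $\delta_i=(1-\bar B_i)x_i$.

*Proof:* Lemmas 3(a) and 4, with $a=t=1$, give the upper bound.

Every clique of the cover contains each color once, so each color is carried by $\sum w_Q=k/\omega$ units. Let $\kappa(i)$ be the color of $i$. For a local rule with $\rho(\delta)\le1$, restrict (3.2) to the vectors $\theta_i=\eta_{\kappa(i)}$, $\eta\in\mathbb R^\omega$. The bias $b_i$ involves no other unit of color $\kappa(i)$, so $\partial_ib_i$ is its derivative with respect to $\eta_{\kappa(i)}$. Integrating against $f(\eta)^2$ and using (3.3) gives
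$$\omega^2(1-\rho(\delta))\int\frac{f^2}{\omega+\|\eta\|^2}\le4\int\|\nabla f\|^2.$$
Lemma 3(c) completes the proof. ∎

For example, let the units form a $\nu$-dimensional discrete torus whose side is a proper multiple of $r+1$. Let $V_i$ be the cube of side $2r+1$ centered at $i$, and suppose that $\omega=(r+1)^\nu\ge3$. The cubes of side $r+1$ form an $\omega$-cover, and residues modulo $r+1$ give the coloring. For the $3\times3$ window, $\rho_0=2/9$ but $\rho^*=3/4$. A tiling by the smaller cubes is also a cover. Hence no use of overlapping windows improves on the worst case of the James–Stein rule applied to disjoint blocks.

If we ask for near-Bayes behavior only under the normal prior, large cliques make domination almost free.

*Theorem 4:* Given an $\omega$-cover, the rule (3.5) with $a=.95$ and $t=1.05$ has $R(\theta,\delta)<1$ for all $\theta$. Moreover, for absolute constants $c,C>0$,
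$$\mathrm{RSL}(B,\delta)\le\rho_0+Ce^{-c\omega}\quad\text{for all }B.$$

*Proof:* The first statement follows from Lemma 4, because $1.9\omega>1.1025(\omega+2)$ for $\omega\ge3$.

By [8, Lemma 2], the relative savings loss of unit $i$ is $\tilde E(\hat B_i/B-1)^2$. Under $\tilde E$ the $Bx_j^2$ are independent chi-square variables, with three degrees of freedom for $j=i$ and one otherwise. Put $Y_n=(n-2)/\chi^2_{n+2}$. Then $\hat B_i^1/B$ is distributed as $Y_{n_i}$, with $E(Y_{n_i}-1)^2=2/n_i$. Also $\bar B_i/B$ is a weighted average of variables distributed as $Y_\omega$.

We have $EY_n^2\le1$, which disposes of $\omega\le6$. For $n\ge7$ the moments $EY_n^4$ are bounded, and the chi-square tail bounds give $E(|Y_n-1|-.01)_+\le Ce^{-cn}$. By convexity the same bounds hold for $\bar B_i/B$, with $n=\omega$. Outside an event of probability $Ce^{-c\omega}$, both estimates in (3.4) are therefore within two percent of $B$, and then $\hat B_i=\hat B_i^1$. By Schwarz's inequality and $0\le\hat B_i\le1.05\bar B_i$, the exceptional event contributes at most $Ce^{-c\omega}$, after a change of constants. ∎

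## 4. SEQUENTIAL ESTIMATION: ONE TRIANGLE IS ENOUGH

Suppose that the observations arrive in order. We wait for the third before announcing the first two estimates, and never wait again:
$$V_1=V_2=V_3=\{1,2,3\},\qquad V_t=\{1,\dots,t\}\quad(t\ge4). \tag{4.1}$$
Without this initial wait $\rho^*=1$. With it there is a single triangle, and we shall see that $\rho^*\to0$.

For $a\ge0$ define
$$\Lambda(a)=\sup\left\{a\int\frac{f(y)^2}{1+y^2}\,dy-4\int f'(y)^2\,dy\right\}, \tag{4.2}$$
the supremum being over smooth compactly supported $f$ with $\int f^2=1$. This function is convex, with $0\le\Lambda(a)\le a$. Spreading out $f$ shows that $\Lambda(a)>0$ for $a>0$. So $\Lambda$ increases continuously and strictly from 0 to $\infty$, and we may define
$$H_3=1,\qquad\Lambda(H_t)=H_{t-1}\quad(t\ge4). \tag{4.3}$$

*Theorem 5:* For the views (4.1), $\rho^*=1-H_k/k^2$. A single sequential rule attains this value for all $k\ge3$.

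*Proof:* Write $S_t=x_1^2+\dots+x_t^2$. For the first three units take $g_i=-x_i/S_3$, so that $U_1+U_2+U_3=1/S_3$.

For $a>0$, the bottom of the spectrum of $-4\,d^2/dy^2-a/(1+y^2)$ is $-\Lambda(a)<0$. Since the potential vanishes at infinity, this is an eigenvalue with a positive eigenfunction $u$ [20, Sections XIII.4 and XIII.12]. Take $a=H_t$ and put $\gamma_t=2u'/u$. Then
$$2\gamma_t'+\gamma_t^2=H_{t-1}-\frac{H_t}{1+y^2}.$$
We have $\gamma_t^2\le H_{t-1}$, since otherwise $\gamma_t$ would become infinite at a finite point. Hence $\gamma_t'$ is bounded too. The choice $g_t=S_{t-1}^{-1/2}\gamma_t(x_tS_{t-1}^{-1/2})$ gives
$$U_t=\frac{H_t}{S_t}-\frac{H_{t-1}}{S_{t-1}}. \tag{4.4}$$
The sum of the $U_i$ is $H_k/S$, and Lemma 3(a) gives the upper bound.

For the lower bound, suppose that for some $t\ge4$ and $a\ge0$ the biases of a local rule satisfy
$$\sum_{i\le t}(2\partial_ib_i+b_i^2)\le-\frac a{k+\theta_1^2+\dots+\theta_t^2}. \tag{4.5}$$
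Only the last term on the left depends on $\theta_t$. Put $s=k+\sum_{i<t}\theta_i^2$ and integrate over $\theta_t$ against the density $s^{-1/2}f(\theta_ts^{-1/2})^2$. Apply (3.3) and optimize over $f$. The result is (4.5) with $t-1$ and $\Lambda(a)$ in place of $t$ and $a$.

By (3.2) we may start with $t=k$ and $a=k^2(1-\rho(\delta))$. When $t=3$ is reached, (3.3) and Lemma 3(c) show that the constant is at most 1. Since $\Lambda$ is strictly increasing, $k^2(1-\rho(\delta))\le H_k$. ∎

The telescoping in (4.4) is a potential argument of the kind used in online prediction [4]. An elementary rule does nearly as well. Define positive numbers $c_t$ by
$$c_3(c_3+3)=1,\qquad c_t(c_t+1)=c_{t-1}(c_{t-1}+3).$$
Use the James–Stein rule on the first three observations, and afterward
$$\delta_t=\left(1-\frac{c_t}{\sqrt{S_{t-1}S_t}}\right)x_t. \tag{4.6}$$

*Corollary 3:* For every $k\ge3$ the rule (4.6) has $R(\theta,\delta)<1$ for all $\theta$. Each of $\rho(\delta)$, $\rho^*$ and $\rho_0$ equals $(2\log k+O(1))/k$.

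*Proof:* Put $a_t=c_t(c_t+3)$, so that $a_3=1$ and $a_{t-1}=c_t(c_t+1)$. With $w=\sqrt{S_{t-1}/S_t}$, differentiation gives $S_{t-1}U_t=2c_tw^3-c_t^2(1-w^2)$. Hence
$$U_t-\left(\frac{a_t}{S_t}-\frac{a_{t-1}}{S_{t-1}}\right)=\frac{c_t(1-w)^2(1+2w)}{S_{t-1}}\ge0.$$
So $\rho(\delta)\le1-a_k/k^2<1$.

The increment $e=c_{t+1}-c_t$ satisfies $e^2+e=2c_t(1-e)$. It lies in $(0,1)$ and increases with $c_t$, so $c_t$ grows linearly. Also $e=1-1/c_t+O(c_t^{-2})$. Summing gives $c_t=t+O(\log t)$, and substituting this back gives $c_t=t-\log t+O(1)$. Thus $1-a_k/k^2=(2\log k+O(1))/k$. Lemma 1 supplies the matching bound $\rho^*\ge\rho_0=(2+\sum_{t=4}^k2/t)/k$. ∎

## 5. VIEWS CHOSEN AT RANDOM

With unrestricted views, Theorem 3 gives $\rho^*\sim4/k$. Removing any fixed proportion of the links at random changes the order of magnitude, although $\rho_0$ remains of order $1/k$.

*Theorem 6:* Let each pair of units see one another with probability $p$, independently, where $0<p<1$ is fixed. There are constants $c,C>0$, depending only on $p$, such that with probability tending to one
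$$ck^{-1/2}\le\rho^*\le Ck^{-1/2}\log^3k. \tag{5.1}$$

For the upper bound we need a version of the limited translation rule of [7] whose savings can be bounded at every point.

*Lemma 5:* For $0<\epsilon\le1/3$ there are a number $L\in[4,4\log(2/\epsilon)]$ and a bounded Lipschitz function $\psi$ such that
$$2\psi'(y)-\psi(y)^2\ge2-\epsilon-\min(y^2,L)\quad\text{almost everywhere}.$$

*Proof:* The function $h(y)=(\epsilon/2)e^{y^2/4}\int_0^ye^{-v^2/4}dv$ satisfies $2h'=\epsilon+yh$, and is increasing and convex for $y\ge0$. Define $y_1$ by $h(y_1)=1$, and put $L=y_1^2$. The bounds on $L$ follow from $h(2)<1$ and $\int_0^2e^{-v^2/4}dv>1$.

Let $\psi$ be odd, equal to $y-h(y)$ on $[0,y_1]$, and equal to $y_1-1$ beyond $y_1$. On $[0,y_1]$ convexity gives $h\le y$, so
$$2\psi'-\psi^2=2-\epsilon-y^2+h(y-h)\ge2-\epsilon-y^2.$$
Beyond $y_1$ the left side is $-(y_1-1)^2\ge3-L$. ∎

*Proof of Theorem 6:* Let $M$ be the adjacency matrix, with zero diagonal, and $J$ the matrix of ones. With probability tending to one, every unit has at least $pk/2$ neighbors and
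$$\|M-pJ\|\le2\sqrt k \tag{5.2}$$
in operator norm. The first statement follows from the binomial tail bound, and the second from Füredi and Komlós [9]. We fix such a graph, with $k$ large.

*Lower bound.* We use an orthogonal representation of the graph, as in the study of the Lovász number [16, 14]. The matrix
$$\Gamma=I+\frac{J-I-M}{1+2\sqrt k}$$
has unit diagonal and vanishes at pairs of neighbors. By (5.2), $\Gamma-(1-p)J/(1+2\sqrt k)$ is nonnegative definite. So $\Gamma$ is a correlation matrix, and $\sigma^2=\mathbf 1'\Gamma\mathbf 1\ge ck^{3/2}$.

Let $\zeta\sim N(0,\Gamma)$, and let $v$ be the increasing function with $v(\zeta_i)\sim\chi_1^2$. Put $\theta_i=\pm\sqrt{Av(\zeta_i)}$, with independent fair signs. Each $\theta_i$ is $N(0,A)$ and independent of the vector of its neighbors' parameters. No local rule can therefore save more than $1/(1+A)$ on the average. If $\rho(\delta)<1$ and $\bar v=k^{-1}\sum v(\zeta_i)$, then
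$$(1-\rho(\delta))\,E\frac1{1+A\bar v}\le\frac1{1+A}.$$
Letting $A\to\infty$ gives $(1-\rho(\delta))E(1/\bar v)\le1$.

Put $Z=\sum\zeta_i/\sigma$ and $\alpha=E\zeta_1v(\zeta_1)>0$. Then $E\bar v=1$ and $E(\bar v-1)Z=\alpha\sigma/k$. Also $E\bar vZ^2\le3$, since $E\bar v^2\le3$ and $EZ^4=3$. By Schwarz's inequality,
$$E\frac1{\bar v}-1=E\frac{(\bar v-1)^2}{\bar v}\ge\frac{\alpha^2\sigma^2}{3k^2}\ge ck^{-1/2}.$$
This proves the left side of (5.1).

*Upper bound.* We construct a rule with nearly full savings apart from an error term, and then pay for that term with the triangles. Assume that no $x_j$ is zero, and let $q$ be the $\lceil pk/4\rceil$th smallest of the $x_j^2$.

Take $\epsilon=1/k$ in Lemma 5. For $\beta>0$ not depending on $x_i$, the correction $-\sqrt\beta\,\psi(\sqrt\beta x_i)$ has
$$U_i\ge G_i(\beta)=\beta[2-\epsilon-\min(\beta x_i^2,L)],$$
and $G_i$ has Lipschitz constant at most $2L$. We choose $\beta$ by a scale equation like Huber's [12], and average over the truncation to make the root stable. For $1/2\le s\le1$ let
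$$\phi(s,z)=(1-s)\min(z,L)+s\min(z,2L),$$
$$m(s,\beta)=\frac1k\sum_j\phi(s,\beta x_j^2),\qquad m_i(s,\beta)=\frac1{pk}\sum_jM_{ij}\,\phi(s,\beta x_j^2).$$
As functions of $\beta$, both $m$ and $m_i$ are concave, vanish at 0, and increase to a limit above 1. Both are at least 1 at $\beta=4/q$, since every unit has at least $pk/4$ neighbors with $x_j^2\ge q$. The equations $m=1$ and $m_i=1$ thus have unique roots $\beta(s)$ and $\beta_i(s)$, which lie in $(0,4/q]$.

The root $\beta_i(s)$ depends only on the neighbors of $i$, and not on $x_i$. Define the local rule
$$g_i=-2\int_{1/2}^1\sqrt{\beta_i(s)}\,\psi\big(\sqrt{\beta_i(s)}\,x_i\big)\,ds.$$
Since $\min(z,L)\le\phi(s,z)\le z$, we have $\beta(s)\ge k/S$ and $\sum_iG_i(\beta(s))\ge(1-\epsilon)k\beta(s)$. Concavity of $U_i$ now gives
$$\sum_iU_i\ge(1-\epsilon)\frac{k^2}S-4L\sum_i\int_{1/2}^1|\beta_i(s)-\beta(s)|\,ds. \tag{5.3}$$

Let $\Delta_i=\sup_{s,\beta}|m_i-m|$. For $\beta$ between the two roots, $|m-1|\le\Delta_i$. So the $i$th integral in (5.3) is at most the area of
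$$\Omega_i=\{(s,\beta)\in[1/2,1]\times(0,4/q]:\ |m(s,\beta)-1|\le\Delta_i\}.$$
Checking the ranges $z<L$, $L<z<2L$ and $z>2L$ shows that $z\,\partial_z\phi+\partial_s\phi\ge\phi/2$. If $\Delta_i\le1/2$, it follows that
$$(4/q)\,\partial_\beta m+\partial_sm\ge1/4\quad\text{almost everywhere on }\Omega_i.$$
The function $m$ is nondecreasing in each variable, and changes by at most $2\Delta_i$ along any horizontal or vertical section of $\Omega_i$. Integrating the last inequality therefore bounds the area by $48\Delta_i/q$. If $\Delta_i>1/2$ this bound is trivial.

Next let $W_t$ be the set of indices of the $t$ largest $x_j^2$, and put $P=M/(pk)-J/k$. The vector $(\phi(s,\beta x_j^2))_j$ is a nonnegative combination of the indicators $1_{W_t}$, with total weight at most $2L$. Hence $\Delta_i\le2L\max_t|(P1_{W_t})_i|$.

We bound this maximum by the Rademacher–Menshov device. Divide the ordered indices into dyadic blocks $W$, of $\ell=\lfloor\log_2k\rfloor+1$ different sizes. Each $W_t$ is a disjoint union of at most $\ell$ blocks, so
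$$\sum_i\max_t(P1_{W_t})_i^2\le\ell\sum_W\|P1_W\|^2\le\ell^2k\|P\|^2\le4\ell^2/p^2.$$
Thus $\sum\Delta_i\le4L\ell\sqrt k/p$, and (5.3) becomes
$$\sum_iU_i\ge(1-\epsilon)\frac{k^2}S-\frac{C\sqrt k\log^3k}q. \tag{5.4}$$

Finally put $\tilde g_i=-k^{-2}\sum_{Q\ni i}x_i/S(Q)$, the sum being over triangles. Each unit lies in fewer than $k^2$ triangles, so concavity gives $\sum\tilde U_i\ge k^{-2}\sum_Q1/S(Q)$. Consider the $n=\lceil pk/4\rceil$ units with the smallest $x_j^2$. By (5.2), their adjacency matrix has one eigenvalue at least $pn-2\sqrt k$, and the others have magnitude at most $2\sqrt k$. The trace of its cube is at least
$$(pn-2\sqrt k)^3-8nk^{3/2}.$$
So these units contain at least $ck^3$ triangles, each with $S(Q)\le3q$. Hence
$$\sum_i\tilde U_i\ge ck/q. \tag{5.5}$$

Use the correction $(1-\tau)g+\tau\tilde g$, where $\tau$ is a sufficiently large constant times $k^{-1/2}\log^3k$. By concavity, (5.4) and (5.5), its savings $\sum U_i$ are at least $(1-\tau)(1-\epsilon)k^2/S$. Lemma 3(a) gives $\rho^*\le\tau+\epsilon$. ∎

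## 6. NON-NORMAL THEORY: ADMISSIBILITY IS DECIDED ON THE CLIQUES

For independent observations, normality serves only to fix the number three. Let $x_i\sim P_{i,\theta_i}$ independently, with $\theta$ ranging over an arbitrary product $\Theta_1\times\dots\times\Theta_k$. For each $i$ assume that the distributions $P_{i,\theta_i}$ are mutually absolutely continuous. Let the loss be
$$\sum_iw_i(\theta_i)\,\|\delta_i-\mu_i(\theta_i)\|^2, \tag{6.1}$$
where $w_i>0$ and $\mu_i$ takes values in a Euclidean space. Let $\delta^0=(\delta_1^0(x_1),\dots,\delta_k^0(x_k))$ be any coordinatewise rule with finite risk.

*Theorem 7:* The rule $\delta^0$ is admissible among local rules if and only if, for every clique $Q$, the rule $(\delta_i^0)_{i\in Q}$ is admissible in the ordinary sense in the problem formed by the units of $Q$.

*Proof:* An improvement within a clique is a local improvement. So assume that there is none in any clique. We first recall two standard facts, in the form needed here.

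*Compactness.* Fix a parameter point and regard the rules as elements of $L^2$ under its distribution. The local rules form a closed subspace, and a bound on the risk at that point confines a rule to a weakly compact set. For any $\theta$, a set of the form $\{\delta:R(\theta,\delta)\le r\}$ is convex. It is closed, by mutual absolute continuity and Fatou's lemma, and hence weakly closed. So a system of such bounds can be met whenever every finite subsystem can.

*Nearly Bayes rules.* Each $\delta_j^0$ is admissible, since $\{j\}$ is a clique. Given $\epsilon>0$, compactness yields a finite subset of $\Theta_j$ on which no rule improves on $\delta_j^0$ uniformly by $\epsilon$. The separating hyperplane theorem then gives a prior $\pi$ on that subset under which $\delta_j^0$ is within $\epsilon$ of the Bayes risk.

We now show by induction on $k$ that a local rule $\delta$ which is nowhere worse than $\delta^0$ equals $\delta^0$ almost everywhere. If all the units form a clique this is clear, because otherwise $(\delta+\delta^0)/2$ would dominate $\delta^0$.

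If they do not form a clique, choose $i$ and $j$ with $j\notin V_i$. Average the risk inequality over $\theta_j\sim\pi$. For fixed values of the other observations $\delta_j$ is a rule for the $j$th problem, so unit $j$ gains at most $\epsilon$. For $l\ne j$, let $\delta_l'$ be the average of $\delta_l$ over the marginal distribution of $x_j$. By Jensen's inequality, $\delta'$ is a local rule for the problem without unit $j$ whose risk exceeds that of $\delta^0$ by at most $\epsilon$. Also $\delta_i'=\delta_i$, because $i$ does not see $j$. This last condition is weakly closed, so by compactness there is such a rule with $\epsilon=0$. The induction hypothesis gives $\delta_i=\delta_i^0$.

The units other than $i$ therefore have total risk no greater than under $\delta^0$. Fix $\theta_i$ and average their estimates over $x_i$. By Jensen's inequality and the induction hypothesis, the averaged rule is $(\delta_l^0)_{l\ne i}$. Jensen's inequality must then be an equality. By strict convexity each $\delta_l$ equals its average, and so $\delta=\delta^0$. ∎

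*Note 1:* With Stein's theorem [21], this gives a second proof of Theorem 1. It does not give Theorem 2. The moving average example of Section 2 shows that independence cannot be dropped.

*Note 2:* If no two units see each other, the cliques are single units, and admissible components form an admissible local rule. Under the present assumptions this extends the conclusion of [10] to views containing directed cycles.

*Note 3:* For positive Poisson means under squared error loss, $x$ is admissible exactly in dimensions one and two [18], so the criterion is again a triangle. With weights $w_i=1/\theta_i$ it is inadmissible from dimension two onward [5], and the criterion is a pair of units that see each other.

*Note 4:* We have not evaluated $\rho^*$ for arbitrary views, and we do not know whether the logarithmic factor in (5.1) can be removed.

## REFERENCES

[1] Barnhard, H., "Model Averaging for Spatial Shrinkage," arXiv:2606.12324, 2026.

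[2] Brown, L., "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42 (1971), 855–903.

[3] Cai, T. and Silverman, B., "Incorporating Information on Neighbouring Coefficients into Wavelet Estimation," *Sankhyā*, Ser. B, 63 (2001), 127–48.

[4] Cesa-Bianchi, N. and Lugosi, G., *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] Clevenson, M. and Zidek, J., "Simultaneous Estimation of the Means of Independent Poisson Laws," *Journal of the American Statistical Association*, 70 (1975), 698–705.

[6] Coifman, R. and Donoho, D., "Translation-Invariant De-Noising," in *Wavelets and Statistics*, Springer, 1995, 125–50.

[7] Efron, B. and Morris, C., "Limiting the Risk of Bayes and Empirical Bayes Estimators—Part II: The Empirical Bayes Case," *Journal of the American Statistical Association*, 67 (1972), 130–9.

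[8] Efron, B. and Morris, C., "Stein's Estimation Rule and Its Competitors—An Empirical Bayes Approach," *Journal of the American Statistical Association*, 68 (1973), 117–30.

[9] Füredi, Z. and Komlós, J., "The Eigenvalues of Random Symmetric Matrices," *Combinatorica*, 1 (1981), 233–41.

[10] Gutmann, S., "Stein's Paradox Is Impossible in the Nonanticipative Context," *Journal of the American Statistical Association*, 77 (1982), 934–5.

[11] Hodges, J. and Lehmann, E., "Some Applications of the Cramér–Rao Inequality," *Proceedings of the Second Berkeley Symposium* (1951), 13–22.

[12] Huber, P., "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics*, 35 (1964), 73–101.

[13] James, W. and Stein, C., "Estimation with Quadratic Loss," *Proceedings of the Fourth Berkeley Symposium*, 1 (1961), 361–79.

[14] Juhász, F., "The Asymptotic Behaviour of Lovász' ϑ Function for Random Graphs," *Combinatorica*, 2 (1982), 153–5.

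[15] Lee, J.-S., "Digital Image Enhancement and Noise Filtering by Use of Local Statistics," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2 (1980), 165–8.

[16] Lovász, L., "On the Shannon Capacity of a Graph," *IEEE Transactions on Information Theory*, 25 (1979), 1–7.

[17] Marshall, R., "Mapping Disease and Mortality Rates Using Empirical Bayes Estimators," *Applied Statistics*, 40 (1991), 283–94.

[18] Peng, J., "Simultaneous Estimation of the Parameters of Independent Poisson Distributions," Technical Report No. 78, Department of Statistics, Stanford University, 1975.

[19] Radner, R., "Team Decision Problems," *Annals of Mathematical Statistics*, 33 (1962), 857–81.

[20] Reed, M. and Simon, B., *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, 1978.

[21] Stein, C., "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution," *Proceedings of the Third Berkeley Symposium*, 1 (1956), 197–206.

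[22] Stein, C., "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9 (1981), 1135–51.
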